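\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\Wishart}{\mathrm{Wishart}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mW}{\bm{W}}
\newcommand{\hG}{\widehat{\bm{G}}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}

\title{A short entropy proof of the non-asymptotic TV bound between\\ a Wishart matrix and a shifted, scaled GOE matrix}
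\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof that an $n\times n$ standard Wishart matrix with $k\ge 2n+2$ degrees of freedom is within total variation distance $\sqrt{n^3/k}$ of the shifted and scaled GOE matrix with the same entrywise means and variances.
This recovers a theorem of Meyer, with an explicit constant.
The proof compares the entropies of the two matrices by an induction whose only estimates concern one chi-squared variable.
\end{abstract}

\section{Introduction}

This note simplifies the proof of Meyer's non-asymptotic comparison between Wishart and GOE matrices \cite[Thm.~1.3]{Mey26}.
That the two ensembles merge in total variation when $k/n^3\to\infty$ is due to Jiang and Li \cite{JL15} and to Bubeck, Ding, Eldan, and R\'acz \cite{BDER16}.
R\'acz and Richey \cite{RR19} found the limiting distance when $k/n^3$ tends to a constant, and Ouimet \cite[Thm.~6]{Oui22} stated the rate $\sqrt{n^3/k}$ as $k\to\infty$.

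The version for finite $n$ and $k$ has applications in numerical linear algebra \cite{DEM26,MMS26}.
It concerns the following two ensembles.

\begin{definition}[GOE Matrix]
We write $\mG\sim\GOE(n)$ for a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, with law $\cN(0,2)$ on the diagonal and $\cN(0,1)$ above it.
\end{definition}

\begin{definition}[Wishart Matrix]
We write $\mW\sim\Wishart(n,k)$ if $\mW$ has the law of $\mH\mH^\top$, where $\mH$ is an $n\times k$ matrix of independent $\cN(0,1)$ variables.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mW\sim\Wishart(n,k)$, let $\mG\sim\GOE(n)$, and put $\hG=\sqrt k\,\mG+k\mI$.
If $k\ge 2n+2$, then
\[
    \TV(\mW,\hG)\le\sqrt{\frac{n^3}{k}}.
\]
\end{theorem}

If $k<2n+2$, then $k<4n^3$ and so $2\sqrt{n^3/k}>1$.
Hence $\TV(\mW,\hG)\le2\sqrt{n^3/k}$ for all $n,k\ge1$, which contains Meyer's theorem.

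Meyer's proof, adapted from \cite{BDER16}, conditions $\hG$ on a spectral norm bound, Taylor expands the log-ratio of the two matrix densities in the eigenvalues, and estimates four conditional trace moments.
We take the KL divergence in the opposite direction, where it is exactly a difference of entropies.
We then show that $\mW$ has at least the entropy of $\sqrt{k-n-1}\,\mG$.
The divergence is therefore $O(n/k)$ per entry and $O(n^3/k)$ in total.
The argument needs no formula for the Wishart density, and no truncation, eigenvalues, determinants, or concentration bounds.

The closest earlier argument is that of Bubeck and Ganguly \cite{BG18} (see also \cite[Sec.~3.8]{RB17}), from which we take this direction of the divergence and the idea of inducting on $n$ with the chain rule.
They treat log-concave entries with the diagonal of $\mW$ removed.
They condition each row on the preceding ones, which leads to an expected log-determinant; for Gaussian entries, Liu and R\'acz \cite[Lem.~3.16]{LR21} bound that quantity with digamma inequalities like the one used below.
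We instead condition the rest of the matrix on its first row, as in the first step of Bartlett's decomposition \cite{Bar33}.
What remains is a translate of a smaller Wishart matrix with the same value of $k-n$, so the induction closes at once, diagonal included.
The tools in Section~\ref{sec:prelim} are classical, as is a closed form for the Wishart entropy \cite[App.~B]{Bis06}, which we do not use.
Our contribution is the short route through Theorem~\ref{thm:entropy}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural.
A symmetric matrix is identified with the vector of its $n(n+1)/2$ entries on and above the diagonal, and pdfs refer to Lebesgue measure in these coordinates.

\subsection{Information Theory}

For random vectors $X$ and $Z$ with pdfs $f_X$ and $f_Z$, the \emph{entropy} and the \emph{KL divergence} are
\[
    h(X)=-\E\log f_X(X)
    \qquad\text{and}\qquad
    \KL(X\|Z)=\E\log\frac{f_X(X)}{f_Z(X)}.
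\]
We use the following textbook facts \cite{CT06}.
The distance $\TV(X,Z)=\sup_A|\Pr[X\in A]-\Pr[Z\in A]|$ obeys Pinsker's inequality, $\TV(X,Z)^2\le\frac12\KL(X\|Z)$.
Entropy is invariant under translation.
It obeys the chain rule $h(X,Y)=h(X)+h(Y\mid X)$ whenever the terms on the right are finite, where $h(Y\mid X)=-\E\log f_{Y\mid X}(Y\mid X)$.
Finally, a scalar Gaussian of variance $v>0$ has entropy
\[
    \eta(v):=\tfrac12\log(2\pi e v).
\]

\begin{lemma}[Divergence from a matching Gaussian]\label{lem:gap}
Let $Z$ have independent, nondegenerate Gaussian coordinates.
If $X$ has finite entropy and each $X_i$ has the same mean and variance as $Z_i$, then $\KL(X\|Z)=h(Z)-h(X)$.
\end{lemma}
\begin{proof}
The function $\log f_Z$ is a sum of quadratic polynomials, each in one coordinate.
Therefore $\E\log f_Z(X)=\E\log f_Z(Z)=-h(Z)$.
\end{proof}

\subsection{Random Matrices}

By independence of the entries, a matrix $\mG\sim\GOE(n)$ satisfies
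\begin{equation}\label{eq:goe}
    h(\sqrt v\,\mG)=n\,\eta(2v)+\binom n2\eta(v)
    \qquad\text{for all } v>0.
\end{equation}
For Wishart matrices, we get independence by splitting off one row.

\begin{lemma}[First step of Bartlett's decomposition]\label{lem:split}
For $n,k\ge2$, a matrix $\mW\sim\Wishart(n,k)$ can be written as
\[
    \mW=\begin{bmatrix}s&\sqrt s\,\vg^\top\\ \sqrt s\,\vg&\vg\vg^\top+\mW'\end{bmatrix},
\]
where $s\sim\chi^2_k$, $\vg\sim\cN(\bm0,\mI_{n-1})$, and $\mW'\sim\Wishart(n-1,k-1)$ are independent.
\end{lemma}
\begin{proof}
Write $\mW=\mH\mH^\top$, let $\vx^\top$ be the first row of $\mH$, and put $s=\|\vx\|^2$.
Choose an orthogonal matrix $\mQ$, depending only on $\vx$, with first column $\vx/\sqrt s$.
Then
\[
    \mH\mQ=\begin{bmatrix}\sqrt s&\bm0\\ \vg&\mK\end{bmatrix}.
\]
Given $\vx$, the entries of $\vg$ and $\mK$ are independent $\cN(0,1)$ variables, by rotational invariance of the other rows of $\mH$.
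So $s$, $\vg$, and $\mK$ are independent.
Now expand $\mW=(\mH\mQ)(\mH\mQ)^\top$ and put $\mW'=\mK\mK^\top$.
\end{proof}

To estimate the corner entry $s$, we need two standard properties of the Gamma function.

\begin{fact}[{\cite[Eqs.~5.6.1 and 5.15.1]{DLMF}}]\label{fact:gamma}
For $a>0$, Stirling's lower bound $\Gamma(a+1)\ge\sqrt{2\pi a}\,(a/e)^a$ holds.
The function $\psi=(\log\Gamma)'$ is increasing and concave on $(0,\infty)$, since $\psi'(a)=\sum_{j\ge0}(a+j)^{-2}$.
\end{fact}

\begin{lemma}[Chi-squared estimates]\label{lem:chi}
If $s\sim\chi^2_k$ with $k\ge3$, then $\E\log s$ and $h(s)$ are finite, with
\[
    \E\log s\ge\log(k-2)
    \qquad\text{and}\qquad
    h(s)\ge\eta\bigl(2(k-2)\bigr).
\]
\end{lemma}
\begin{proof}
Put $a=(k-2)/2$, so that $s$ has pdf $(x/2)^ae^{-x/2}/(2\Gamma(a+1))$ on $x>0$.
Then $\E[s/2]=a+1$, and differentiating the integral that defines $\Gamma(a+1)$ gives $\E\log(s/2)=\psi(a+1)$.
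From $\Gamma(a+1)=a\Gamma(a)$ we get $\int_a^{a+1}\psi=\log a$ and $\psi(a)=\psi(a+1)-1/a$.
As $\psi$ is increasing and concave, its integral over $[a,a+1]$ is at most $\psi(a+1)$ and at least $\frac12(\psi(a)+\psi(a+1))$.
That is,
\[
    \log a\le\psi(a+1)\le\log a+\frac1{2a}.
\]
The left inequality is the first claim.
The right inequality and Stirling's bound give the second:
\[
    h(s)=\log\bigl(2\Gamma(a+1)\bigr)-a\psi(a+1)+a+1
    \ge\tfrac12\log(8\pi a)+\tfrac12
    =\eta(4a).\qedhere
\]
\end{proof}

\section{The proof}

The main theorem follows from one comparison of entropies.

\begin{theorem}[Wishart entropy dominates GOE entropy]\label{thm:entropy}
Let $\mW\sim\Wishart(n,k)$ and $\mG\sim\GOE(n)$, and suppose that $v=k-n-1$ is positive.
Then $\mW$ has a pdf and finite entropy, and
\[
    h(\mW)\ge h(\sqrt v\,\mG).
\]
\end{theorem}

We first deduce Theorem~\ref{thm:main}, and then prove the comparison in Section~\ref{sec:entropy}.

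\subsection{Proof of Theorem~\ref{thm:main}}

A diagonal entry of $\mW$ is $\chi^2_k$, with mean $k$ and variance $2k$.
An off-diagonal entry is the inner product of two independent $\cN(\bm0,\mI_k)$ vectors, with mean $0$ and variance $k$.
The entries of $\hG$ have the same means and variances.
So Lemma~\ref{lem:gap}, Theorem~\ref{thm:entropy}, and \eqref{eq:goe} give, with $v=k-n-1$,
\[
    \KL(\mW\|\hG)
    =h(\hG)-h(\mW)
    \le h(\sqrt k\,\mG)-h(\sqrt v\,\mG)
    =\frac{n(n+1)}4\log\frac kv
    \le\frac{n(n+1)^2}{4v},
\]
where the last step is $\log t\le t-1$.
Since $n+1\le2n$ and $v\ge k/2$, the right side is at most $2n^3/k$.
Pinsker's inequality now gives $\TV(\mW,\hG)\le\sqrt{n^3/k}$.\qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{sec:entropy}

Fix $v$ and induct on $n$.
For $n=1$ we have $\mW\sim\chi^2_k$ and $v=k-2$, so the claim is the entropy bound of Lemma~\ref{lem:chi}.

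For $n\ge2$, Lemma~\ref{lem:split} splits $\mW$ into the three blocks $s$, $\vw=\sqrt s\,\vg$, and $\mB=\vw\vw^\top/s+\mW'$.
Given $s$, the vector $\vw$ has $n-1$ independent $\cN(0,s)$ entries.
Given $(s,\vw)$, the block $\mB$ is a fixed translate of the independent matrix $\mW'\sim\Wishart(n-1,k-1)$.
The induction hypothesis applies to $\mW'$ with the same $v$, because $(k-1)-(n-1)-1=v$.
Thus each block has a conditional pdf and finite conditional entropy, so $\mW$ has a pdf and finite entropy.
By the chain rule,
\begin{align*}
    h(\mW)
    &=h(s)+h(\vw\mid s)+h(\mB\mid s,\vw)\\
    &=h(s)+(n-1)\E\eta(s)+h(\mW')\\
    &\ge\eta(2v)+(n-1)\,\eta(v)+\left[(n-1)\,\eta(2v)+\binom{n-1}2\eta(v)\right].
\end{align*}
Here the first two terms are bounded by Lemma~\ref{lem:chi} and $k-2\ge v$, and the third by the induction hypothesis.
By \eqref{eq:goe}, the last line equals $h(\sqrt v\,\mG)$.\qed

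\end{document}
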